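# A Sharp Degree Threshold for Hiding Barely Detected Links in Spatial Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a link predictor that reports two nodes as linked when their feature vectors in $\mathbb R^D$, $D\ge2$, are at Euclidean distance less than 1. An adversary may perturb every node and wants to hide a set of target links, each already of length at least $1-\mu$. We ask whether the necessary perturbation per node tends to zero with $\mu$, independently of the size of the network. We show that it does if and only if the bound $\Delta$ on the number of target links at a node is at most $D+1$. For fixed $D$ and $\Delta$, the worst-case budget is $\Theta(\mu^{1/2})$ when $2\le\Delta\le D$, lies between $\Omega(\mu^{1/3})$ and $O(\mu^{2/9})$ when $\Delta=D+1$, and is $\Theta(1)$ when $\Delta\ge D+2$. The upper bounds for $\Delta\le D+1$ come with algorithms. The exact exponent for $\Delta=D+1$ remains open.

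## KEYWORDS

Social network analysis; Adversarial learning; Spatial networks; Rigidity

## 1 INTRODUCTION

When links are predicted from the similarity of node features, an adversary can conceal a relationship by moving its endpoints apart. Godziszewski, Vorobeychik and Michalak [8] introduced this attack and studied its complexity. Their hardness reduction contains a geometric step of independent interest. They take specially drawn plane graphs of degree at most three, whose links lie exactly at the prediction threshold, and lengthen all links by small displacements. A typical move is perpendicular to a link and increases its length from $1$ to $\sqrt{1+\epsilon^2}$.

We ask whether this step reflects a general principle. *If every target link is only barely detected, can all of them be hidden at once with a small budget?* A single link that falls short of the threshold by $\mu$ costs $\mu/2$ per endpoint. For many links, one can dilate the network, but the cost then grows with its diameter. We want a bound that does not depend on the network.

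Each node has $D$ coordinates, and a $\Delta$-regular target graph imposes $\Delta/2$ constraints per node. Counting therefore suggests a threshold near $\Delta=2D$. The true threshold is much lower in high dimension, and degree three in the plane lies exactly on it.

For fixed $D\ge2$, Euclidean distances, and an adversary who may move every node, our contributions are as follows.

1. If $2\le\Delta\le D$, the worst-case budget is $\Theta(\mu^{1/2})$.
2. If $\Delta=D+1$, this square-root law fails, and some instances need $\Omega(\mu^{1/3})$.
3. If $\Delta=D+1$, a budget of $O(\mu^{2/9})$ nevertheless always suffices, and we give an algorithm that finds the attack.
4. If $\Delta\ge D+2$, there is a constant budget that is insufficient for some instances, however small $\mu$ is.

## 2 RELATED WORK

The model of [8] is close to the problem of dispersing points within disks [2, 5, 6] and to movement problems [4, 7]. That literature concerns complexity and approximation, and it requires all pairs of points to be separated. Dumitrescu and Jiang [5] push close pairs apart when these pairs form a matching, which corresponds to $\Delta=1$. They also note that the approximation ratio obtained in [4] is unbounded on nearly separated inputs, which is the regime we study.

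In rigidity theory, a link that may not shorten is called a strut [14]. Equilibrium stresses and second-order motions are the standard tools there [3]. Holmes-Cerfon, Theran and Gortler [12] give quantitative bounds for an individual framework, in terms of its own stresses and rigidity matrix. Power [13] treats infinite frameworks, and Gortler, Holmes-Cerfon and Theran [9] study rigidity of higher order. We know of no earlier result that determines the degrees at which all struts can be lengthened uniformly over all frameworks.

We borrow several ideas. Equation (4) below is a stress computation in the style of [3, 14], and Lemma 3 uses a discrete form of the classical proof of Korn's inequality. Algorithm 1 moves along a direction provided by a dimension count and freezes variables that become large, following Beck and Fiala [1]. The use of perpendicular moves to hide links comes from [8]. We do not rely on any theorem of [8].

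## 3 BACKGROUND

A spatial network assigns distinct positions $p_a\in\mathbb R^D$ to finitely many nodes $a$. Throughout, $D\ge2$ and the norm is Euclidean. As in the threshold-sensitive setting of [8], the Analyst's prediction depends only on distance. We scale the space so that a link $ab$ is predicted exactly when $\|p_a-p_b\|<1$.

We use two classical facts.

**Helly's theorem [11].** A finite family of convex sets in $\mathbb R^D$ has a common point if every $D+1$ of its members do.

**Invariant means [10].** Every abelian group is amenable. In particular, there is a positive linear functional $\mathbb E$ on all bounded functions $f:\mathbb R^D\to\mathbb R$ with $\mathbb E1=1$ and $\mathbb Ef^\tau=\mathbb Ef$, where $f^\tau(P)=f(P+\tau)$.

We apply $\mathbb E$ to vector functions coordinatewise. By positivity, it satisfies the Cauchy–Schwarz inequality.

## 4 ATTACK MODEL

The Attacker is given a graph $H$ of target pairs. An *attack with budget $\epsilon$* assigns to every node a perturbation $\delta_a$ with $\|\delta_a\|\le\epsilon$, such that
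$$\|(p_a+\delta_a)-(p_b+\delta_b)\|\ge1\qquad\text{for all }ab\in H.$$
This is Fixed-SALPSN of [8] with all nodes movable. Non-target pairs are unconstrained. An instance has *margin* $\mu\in(0,1)$ if $\|p_a-p_b\|\ge1-\mu$ for all $ab\in H$.

**Problem 1.** *Let $B_{D,\Delta}(\mu)$ be the supremum of the least budget of an attack, over all finite instances in $\mathbb R^D$ that have margin $\mu$ and a target graph of maximum degree at most $\Delta$. Determine the behavior of $B_{D,\Delta}(\mu)$ as $\mu\to0$.*

We always have $B_{D,\Delta}(\mu)\le(\Delta+1)^{1/D}$. Indeed, the nodes can be placed one at a time, because $\Delta$ unit balls have too little volume to cover a ball of this radius.

## 5 LOWER-BOUND ANALYSIS

We start with a straight path.

**Theorem 1.** *If $\Delta\ge2$ and $\mu\le1/4$, then $B_{D,\Delta}(\mu)\ge\sqrt\mu/2$.*

*Proof.* Take $n$ consecutive collinear links of length $1-\mu$, and let $\epsilon<\sqrt\mu/2$. The changes of the links along the line sum to at most $2\epsilon$. Hence some link ends with squared length at most $(1-\mu+2\epsilon/n)^2+4\epsilon^2$, which is less than 1 for large $n$. □

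The other two bounds use translation-invariant networks. Fix a length $L\ge1$. A *pattern* consists of finitely many types, links and bundles.

- A *type* $a$ stands for one node $(a,P)$ at every point $P\in\mathbb R^D$.
- A *link* $(a,b,d)$, where $d$ is a unit vector, joins $(a,P)$ to $(b,P+d)$ for every $P$.
- A *bundle* with unit direction $\pm s$ has two sets of types, called side $s$ and side $-s$. If $a$ is on side $s$ and $b$ is on side $-s$, then $(a,P)$ *faces* $(b,P+Ls)$.

Membership in side $s$ of a bundle is called a *socket* $s$ of the type. The *degree* of a type counts its link ends and its sockets. Bundles are placeholders and will eventually be removed.

An *$\epsilon$-displacement* gives each type a function $\delta_a:\mathbb R^D\to\mathbb R^D$ of norm at most $\epsilon$ everywhere. It *stretches* the link $(a,b,d)$ if $\|d+W\|\ge1+\mu$ everywhere, where $W=\delta_b^d-\delta_a$. In that case
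$$\langle W,d\rangle\ge\mu-\tfrac12\|W\|^2.\tag{1}$$

**Lemma 1.** *Suppose a pattern has no bundles, has degree at most $\Delta$, and admits no $\epsilon$-displacement that stretches all its links. Then $B_{D,\Delta}(\mu)\ge\epsilon/2$.*

*Proof.* By Tychonoff's theorem, some finite set of nodes already admits no such displacement. Scale it by $1/(1+\mu)$. Its links now have length in $(1-\mu,1)$, and there is no attack with budget $\epsilon/(1+\mu)$. By compactness, both properties survive a small change of positions that makes the positions distinct. □

We next introduce a way of tracking errors. Fix $\kappa\ge\epsilon$ and $\eta>0$. A bounded function $f$ is *$\eta$-small* if
$$\|\mathbb Ef\|\le\eta\qquad\text{and}\qquad\mathbb E\|f\|^2\le\kappa\eta.$$
Write $f\approx g$ if $f-g$ is $O(\eta)$-small. Unless indicated otherwise, implicit constants depend only on $D$. The relation $\approx$ is preserved by translations and by sums of boundedly many terms.

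A displacement *respects the bundles with error $\eta$* if, for all $a$ and $b$ on sides $s$ and $-s$ of a bundle,
$$\langle\delta_b^{Ls}-\delta_a,s\rangle\ge-\xi\qquad\text{for some $\eta$-small }\xi.\tag{2}$$

**Lemma 2.** *If $|Y|=O(\epsilon)$, $\mathbb EY\le O(\eta)$, and $Y\ge-\xi$ with $\xi\approx0$, then $Y\approx0$.*

*Proof.* Clearly $|\mathbb EY|=O(\eta)$. Since $Y+\xi\ge0$,
$$Y^2=Y(Y+\xi)-Y\xi\le O(\epsilon)(Y+\xi)+\tfrac12(Y^2+\xi^2).$$
Taking means gives $\mathbb EY^2=O(\epsilon\eta+\kappa\eta)=O(\kappa\eta)$. □

The following lemma forces prescribed nodes to move together.

**Lemma 3 (Scaffold).** *There are $m=m(D)$ and $c=c(D)>0$ with the following property. Let finitely many types, called anchors, be given, together with a list of requests $(a,b,\tau)$, where $a,b$ are anchors and $\|\tau\|\le4L$. Suppose each anchor occurs at most $M$ times in the list. Then the anchors belong to a pattern without links such that:*

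1. *each side of each bundle contains at most $m$ types;*
2. *each anchor has $D+1$ sockets, and every other type has at most $D+2$;*
3. *the sockets $s$ of each type satisfy $\max_s\langle y,s\rangle\ge c\|y\|$ for all $y\in\mathbb R^D$;*
4. *every $\epsilon$-displacement that respects the bundles with error $\eta$ satisfies $\delta_b^\tau\approx\delta_a$ for all requests, with constants depending only on $D$ and $M$.*

*Proof.* **Layers.** Take a regular simplex $q_0,\dots,q_D$ with unit edges. Call the vectors $q_i-q_j$, $i\ne j$, *roots*, and identify $q_i-q_j$ with the arc $j\to i$. A *layer* has one bundle for each pair of opposite roots. It has one type $J$ for each strongly connected digraph on $\{0,\dots,D\}$ with at most $D+2$ arcs, and the sockets of $J$ are its arcs.

These sockets span $\mathbb R^D$ and satisfy $\sum_{s\in J}\lambda_ss=0$ with all $\lambda_s>0$. This gives property 3. The reversed digraph $-J$ is also a type. Moreover, every directed cycle of length two or three lies in some $J$: attach to it one directed path through the remaining vertices, if there are any.

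For $s\in J$ and $-s\in J'$, put $Y(J,J',s)=\langle\delta_{J'}^{Ls}-\delta_J,s\rangle$. By (2), its mean is at least $-\eta$. Invariance of the mean gives
$$\sum_{s\in J}\lambda_s\,\mathbb EY(J,-J,s)=0,$$
$$\mathbb EY(J,J',s)+\mathbb EY(-J',-J,s)=\mathbb EY(J,-J,s)+\mathbb EY(-J',J',s).$$
The first identity shows that $\mathbb EY(J,-J,s)=O(\eta)$, and the second extends this to all pairs. By Lemma 2, every $Y(J,J',s)\approx0$.

Consequently $x_s=\langle\delta_J,s\rangle$ is independent of $J\ni s$ up to $\approx$, and $x_s\approx-x_{-s}^{Ls}$. A type containing a 2-cycle gives $x_{-s}\approx-x_s$, and hence $x_s^{Ls}\approx x_s$.

Put $s_i=q_i-q_0$, and define the *frame* $F$ of the layer by $F_i:=\langle F,s_i\rangle=x_{s_i}$. Then $\|F\|=O(\epsilon)$. Types containing 3-cycles show that $x_s\approx\langle F,s\rangle$ for every root $s$.

Write $\partial_if=f^{Ls_i}-f$ and $\partial_i^*f=f^{-Ls_i}-f$. We have shown that $\partial_iF_i\approx0$ and $(\partial_i-\partial_j)(F_i-F_j)\approx0$. Therefore $\partial_iF_j+\partial_jF_i\approx0$. Translations commute, so
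$$\mathbb E[\partial_iF_j\cdot\partial_jF_i]=\mathbb E[\partial_j^*F_j\cdot\partial_i^*F_i]=O(\kappa\eta).$$
Expanding $\mathbb E(\partial_iF_j+\partial_jF_i)^2$ now gives $\mathbb E(\partial_iF_j)^2=O(\kappa\eta)$. As $\mathbb E\,\partial_iF_j=0$, we conclude that $F^{Ls_i}\approx F$ for all $i$.

**Mounting and gluing.** If a further type $z$ is added to side $s$ in a layer, then (2) gives $\langle F-\delta_z,s\rangle\ge-\xi$ with $\xi\approx0$. Let $t_0,\dots,t_D$ be the roots along a Hamiltonian cycle. They span $\mathbb R^D$ and sum to zero.

To *mount* $z$ on the layer, give it the sockets $t_0,\dots,t_D$. The functions $\langle F-\delta_z,t_i\rangle$ sum to zero, so Lemma 2 yields $\delta_z\approx F$.

Now take a second, arbitrarily rotated layer, with frame $F'$ and cycle $t_0',\dots,t_D'$. To *glue* the two layers, mount new types $z_0,\dots,z_D$ on the first, and give $z_i$ the socket $t_i'$ in the second. Then $\langle F'-F,t_i'\rangle\ge-\xi_i$ with $\xi_i\approx0$. The same argument yields $F'\approx F$.

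**Requests.** Give each anchor a chain of $M$ consecutively glued layers, and mount the anchor on the first. Assign a different layer of the chain to each occurrence of the anchor in a request.

For a request $(a,b,\tau)$, write $\tau/L$ as a sum of four unit vectors, which is possible because $D\ge2$. Take a chain of four glued layers, rotated so that these vectors are their respective roots $s_1$. Glue the ends of this chain to the layers assigned to $a$ and $b$. All frames involved agree up to $\approx$, so they are invariant up to $\approx$ under each of the four shifts. Hence $\delta_b^\tau\approx\delta_a$.

Each layer takes part in at most three gluings and carries at most one anchor. Thus $m=2^{D(D+1)}+3D+4$ suffices. □

We now explain how to replace a bundle by links, an operation we call *wiring*. Suppose side $s$ contains the types $a_1,\dots,a_k$. Take unit steps $d_1,\dots,d_\ell$, where $\ell\ge k$, with sum $(L-1)s/2$. Add a path of new types $N_1,\dots,N_\ell$ with links $(N_{j-1},N_j,d_j)$. Join each $a_i$ to $N_i$ by a private path with steps $d_1,\dots,d_i$.

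Each $a_i$ now reaches $N_\ell$ along a path with steps $d_1,\dots,d_\ell$, called its *half-wire*. Treat side $-s$ in the same way, and join the two last types by a *middle link* in direction $s$. Every socket has become one link, and every new type has degree at most three. Any two nodes that faced each other are joined by two half-wires and the middle link.

**Theorem 2.** *For every $D\ge2$, we have $B_{D,D+1}(\mu)=\Omega(\mu^{1/3})$ as $\mu\to0$.*

*Proof.* **Construction.** Let $\ell=(D+1)m$ and $L=2\ell+1$. For $0<\alpha\le1/2$, to be chosen later, put
$$n=\frac{e_1+\dots+e_{D-1}}{\sqrt{D-1}},\qquad d_\pm=\sqrt{1-\alpha^2}\,e_D\pm\alpha n.$$
Take types $z_+,z_-$ with links $(z_-,z_+,d_+)$ and $(z_+,z_-,d_-)$. Their nodes form zigzag paths. For each $i<D$ and each sign, add a bundle with $z_\pm$ alone on side $\pm e_i$ and a new anchor $a_i^\pm$ alone on the other side. Add the scaffold of Lemma 3 for the requests
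$$(a_1^+,\,a_i^\pm,\,\pm Le_i-Le_1)\qquad\text{and}\qquad(a_1^+,\,a_1^+,\,d_\pm).$$
Call this pattern $\Pi$. The types $z_\pm$ have degree $D+1$.

Replace every type with $D+2$ sockets by $D+2$ copies, each omitting a different socket. Each side of a bundle now has at most $\ell$ types. Wire all bundles with straight steps $d_j=s$. The result has no bundles and has degree at most $D+1$.

**Recovering a displacement of $\Pi$.** Suppose an $\epsilon$-displacement stretches all links of this result, with $\epsilon$ small. Summing (1) along a wire gives (2) with the constant error $\eta=2L\epsilon^2$.

Fix a node that was replaced by copies. For each of its sockets $s$, let $h_s$ be the largest value of $\langle\delta,s\rangle$ among the copies that have this socket. Any $D+1$ of the $D+2$ convex sets
$$\{y:\|y\|\le\epsilon,\ \langle y,s\rangle\le h_s\}$$
contain the displacement of one copy. By Helly's theorem they all have a common point, which we use as the displacement of the original node. This preserves every inequality (2).

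We have obtained an $\epsilon$-displacement of $\Pi$ that respects the bundles with constant error $\eta$. This constant is $\eta$-small for $\kappa=\epsilon$.

**The zigzag.** Put $F=\delta_{a_1^+}^{Le_1}$. By Lemma 3, $\delta_{a_i^\pm}^{\pm Le_i}\approx F$ and $F^{d_\pm}\approx F$. The slacks
$$S_i^\pm=\pm\langle\delta_{a_i^\pm}^{\pm Le_i}-\delta_{z_\pm},e_i\rangle+\eta$$
lie in $[0,3\epsilon]$, and $\langle\delta_{z_\pm},e_i\rangle\approx\langle F,e_i\rangle\mp S_i^\pm$. Let $\sigma\ge0$ be the sum of their means.

Put $W_\pm=\delta_{z_\pm}^{d_\pm}-\delta_{z_\mp}$ and $Y_\pm=\langle W_\pm,d_\pm\rangle$. Let $W_\pm^\perp$ consist of the first $D-1$ coordinates of $W_\pm$. For $i<D$ we have $\langle W_\pm,e_i\rangle\approx\mp\big((S_i^\pm)^{d_\pm}+S_i^\mp\big)$. Also $\mathbb EW_-=-\mathbb EW_+$. Hence
$$\mathbb E\|W_\pm^\perp\|^2=O(\epsilon\sigma+\epsilon^3),\qquad\mathbb E(Y_++Y_-)=2\alpha\langle\mathbb EW_+,n\rangle=-\frac{2\alpha\sigma}{\sqrt{D-1}}+O(\alpha\epsilon^2).$$

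Since $\alpha\le1/2$, we have $\|W_\pm\|^2\le3Y_\pm^2+2\|W_\pm^\perp\|^2$. Thus (1) gives $Y_\pm(1+\frac32Y_\pm)\ge\mu-\|W_\pm^\perp\|^2$. For $\epsilon\le1/6$, the second factor on the left lies in $[\frac12,\frac32]$, so $Y_\pm\ge\frac23\mu-2\|W_\pm^\perp\|^2$. Combining these estimates,
$$\tfrac43\mu\le-\frac{2\alpha\sigma}{\sqrt{D-1}}+O(\alpha\epsilon^2+\epsilon\sigma+\epsilon^3),$$
with constants independent of $\alpha$. Take $\alpha=C\epsilon$, with $C=C(D)$ large enough that the negative term absorbs $O(\epsilon\sigma)$. Then $\mu=O(\epsilon^3)$, and Lemma 1 completes the proof. □

With one more link per node, the branching nodes of the wires can themselves be held by anchors. This makes the construction recursive.

Call a pattern *admissible* if it has degree at most $D+2$, its sides have at most $m$ types, and every type that has a socket satisfies property 3 of Lemma 3. For $0<\alpha\le1/2$, put $\ell=3m$ and
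$$L=2m\big(1+2\sqrt{1-\alpha^2}\big)+1.$$
The *refinement* $\Pi'$ of an admissible pattern $\Pi$ keeps all types and links of $\Pi$ and is built in three steps.

1. **Wire every bundle.** On side $s$, repeat the steps $s,s^+,s^-$ a total of $m$ times. Here $s^\pm=\sqrt{1-\alpha^2}\,s\pm\alpha n$ for some unit vector $n\perp s$. Put $d_{\ell+1}=s$.

2. **Pin the wires.** The vector $d_{j+1}-d_j$ has length in $[\alpha,2\alpha]$ and is orthogonal to $d_j+d_{j+1}$. Choose an orthonormal basis $r_{j1},\dots,r_{j,D-1}$ of $(d_j+d_{j+1})^\perp$ such that
$$d_{j+1}-d_j=c_j\sum_ir_{ji},\qquad\alpha/\sqrt D\le c_j\le2\alpha.\tag{3}$$
Each new type reached at step $j$, private or shared, receives for every $i$ a link in direction $r_{ji}$ from its own new anchor. Also add a link in direction $s$ from $N_\ell$ to a new anchor, the *stop*.

3. **Add a scaffold.** Consider two anchor nodes that belong to the same translate of a bundle of $\Pi$, or to two translates that share a node. Request that they move together, taking $\tau$ to be the difference of their positions. Add the scaffold of Lemma 3 for all these requests.

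An anchor is within $L+\ell+1\le2L$ of both sides of its bundle, so $\|\tau\|\le4L$. Each anchor occurs in a number of requests bounded in terms of $D$.

A wire type has at most three wire links and $D-1$ pins. The type $N_\ell$ has only two wire links, since $\ell>m$, which leaves room for the stop. An anchor has one link and $D+1$ sockets. Hence $\Pi'$ is admissible.

**Lemma 4.** *There are $\alpha,\kappa,\epsilon>0$, depending only on $D$, such that the following holds for all $\mu,\eta>0$ and all admissible $\Pi$. Suppose an $\epsilon$-displacement of $\Pi'$ stretches all links and respects the bundles with error $\eta$. Then, for all $a,b$ on sides $s,-s$ of a bundle of $\Pi$,*
$$\langle\delta_b^{Ls}-\delta_a,s\rangle\ge\mu-\xi\qquad\text{for some $(\eta/2)$-small }\xi.$$

*Proof.* Consider the nodes $(a,P)$ and $(b,P+Ls)$. All quantities below are functions of $P$. The *star* of either node consists of the node, its half-wires (one for each socket), and the anchors linked to the new nodes of these half-wires.

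Let $F$ be the displacement of one stop on the wire between the two nodes, and write $y=\delta-F$. By Lemma 3, $y_Z\approx0$ for every anchor $Z$ in the two stars. Let $\zeta$ be the maximum of $\|y\|$ over these anchors, and let $R$ be its maximum over both stars. Then $\zeta\le R\le2\epsilon$ and $\mathbb E\zeta^2=O(\kappa\eta)$.

Take any half-wire in the two stars. Let $t$ be its direction, let $y_0,\dots,y_\ell$ be the values of $y$ along it, and let $Z_{ji}$ be its pinning anchors. By (1), the quantities
$$T_j=\langle y_j-y_{j-1},d_j\rangle,\qquad S_{ji}=\langle y_j-y_{Z_{ji}},r_{ji}\rangle$$
are at least $-2R^2$. Summation by parts and (3) give
$$\langle y_\ell-y_0,t\rangle=\sum_jT_j+\sum_{j,i}c_jS_{ji}+\Lambda,\qquad\Lambda=\sum_{j,i}c_j\langle y_{Z_{ji}},r_{ji}\rangle.\tag{4}$$

The stop gives $\langle y_\ell,t\rangle\le\zeta+2R^2$. By (4), therefore, $\langle y_0,t\rangle\le O(\zeta+R^2)$. This holds for every socket $t$ of the initial node, so property 3 yields $\|y_0\|=O(\zeta+R^2)$.

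The left side of (4) is now at most $O(\zeta+R^2)$. Hence each $T_j$ and each $c_jS_{ji}$ is $O(\zeta+R^2)$ in absolute value. The vectors $d_j,r_{j1},\dots,r_{j,D-1}$ form a basis with bounded inverse. Induction on $j$ gives $\|y_j\|=O_\alpha(\zeta+R^2)$.

Thus $R\le C_\alpha(\zeta+R^2)$ for some constant $C_\alpha$. If $\epsilon\le1/(4C_\alpha)$, it follows that $R\le2C_\alpha\zeta$.

Apply (4) to the two half-wires between our nodes, with anchor terms $\Lambda$ and $\Lambda'$, and apply (1) to the middle link. Adding the results,
$$\langle\delta_b^{Ls}-\delta_a,s\rangle\ge\mu-\xi,\qquad\xi=C_\alpha'\zeta^2-\Lambda-\Lambda'.$$
Since $c_j\le2\alpha$ and $\zeta\le2\epsilon$,
$$|\mathbb E\xi|\le\big(O(\alpha)+O_\alpha(\kappa)\big)\eta,\qquad\mathbb E\xi^2\le\big(O(\alpha^2)+O_\alpha(\epsilon^2)\big)\kappa\eta.$$
Choose first $\alpha$, then $\kappa$, and then $\epsilon\le\kappa$ small enough that both coefficients are at most $1/2$. □

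**Theorem 3.** *For every $D\ge2$ there is $\epsilon_D>0$ such that $B_{D,D+2}(\mu)\ge\epsilon_D$ for all $\mu\in(0,1)$.*

*Proof.* Take the constants of Lemma 4, and choose $k\ge1$ with $4\epsilon\,2^{-k}<\mu$. Let $\Pi_0$ be a single layer, and let $\Pi_{j+1}=\Pi_j'$.

Suppose an $\epsilon$-displacement stretches all links of $\Pi_k$. Inequality (2) holds trivially with $\xi=2\epsilon$, so the displacement respects the bundles of $\Pi_k$ with error $4\epsilon$. Apply Lemma 4 successively to $\Pi_k,\dots,\Pi_1$. For a type $J$ of $\Pi_0$ that has both sockets $s$ and $-s$, we obtain
$$\langle\delta_J^{Ls}-\delta_J,s\rangle\ge\mu-\xi,\qquad|\mathbb E\xi|\le4\epsilon\,2^{-k}.$$
The left side has mean zero, a contradiction. Now apply Lemma 1 to $\Pi_k$ with its bundles deleted, and put $\epsilon_D=\epsilon/2$. □

## 6 ALGORITHMIC RESULTS

We now construct attacks when $H$ has maximum degree at most $D+1$. For $ab\in H$, let $u_{ab}=(p_a-p_b)/\|p_a-p_b\|$, and define the *gain*
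$$g_{ab}(\delta)=2\langle u_{ab},\delta_a-\delta_b\rangle+\|\delta_a-\delta_b\|^2.$$

**Lemma 5.** *In an instance with margin $\mu$, perturbations of norm at most $1/2$ form an attack if all gains are at least $3\mu$.*

*Proof.* Put $W=\delta_a-\delta_b$ and $\lambda=\|p_a-p_b\|$. The hypothesis gives $\|u_{ab}+W\|\ge1+\mu$. If $1-\mu\le\lambda\le1$, then $\|\lambda u_{ab}+W\|\ge1$ by the triangle inequality. For $\lambda\ge1\ge\|W\|$, this norm is nondecreasing in $\lambda$. □

Put $K=D+2$, and fix a greedy proper coloring $\chi$ of $H$ with colors $1,\dots,K$. For $\alpha\ge0$, call a node $a$ *$\alpha$-loose* if there is a unit vector $n_a$ with $\langle n_a,u_{ab}\rangle\ge-\alpha$ for all neighbors $b$.

Every node of degree at most $D$ is $0$-loose: choose $n_a$ orthogonal to all but one of the vectors $u_{ab}$, and then choose its sign.

We move loose nodes by
$$\delta_a=\frac{\chi(a)\,\epsilon}{K}\,n_a.\tag{5}$$
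Adjacent loose nodes move by lengths that differ by at least $\epsilon/K$, so their link satisfies
$$g_{ab}\ge\epsilon^2/K^2-4\alpha\epsilon.\tag{6}$$
Taking $\alpha=0$ and applying Lemma 5 proves the following.

**Theorem 4.** *If $\Delta\le D$ and $\epsilon=(D+2)\sqrt{3\mu}\le1/2$, then (5) is an attack with budget $\epsilon$.*

For $\alpha>0$, call a node *trapped* if it is not $\alpha$-loose. A trapped node has degree exactly $D+1$.

**Lemma 6.** *Let $a$ be trapped. For each neighbor $o$, there is a unit vector $\nu$ with $\langle\nu,u_{ab}\rangle>\alpha$ for all neighbors $b\ne o$. Moreover, $\langle u_{ab},u_{ab'}\rangle\ge-1+2\alpha^2$ for distinct neighbors $b,b'$.*

*Proof.* Choose a unit vector $\nu$ that has the same inner product $t$ with the $D$ vectors $u_{ab}$, $b\ne o$. Choose its sign so that $\langle\nu,u_{ao}\rangle\le0$. Since $-\nu$ does not witness looseness, we have $t>\alpha$.

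For the second claim, take $o\ne b,b'$. The first claim gives $\|u_{ab}+u_{ab'}\|\ge2\alpha$, and we square this inequality. □

**Theorem 5.** *If $\Delta\le D+1$ and $\epsilon=68(D+2)^2\mu^{2/9}\le1/2$, then Algorithm 1 returns an attack with budget $\epsilon$. For fixed $D$, it uses a number of arithmetic operations and square roots polynomial in the number of nodes and $1/\mu$.*

The algorithm uses the parameters
$$\alpha=\frac{\epsilon}{16K^2}\le\frac1{512},\qquad r=\frac\alpha5,\qquad A=\frac\alpha{40},\qquad\beta=\frac{\sqrt A}4,$$
and the reduced gains
$$h_{ab}(v)=2\langle u_{ab},v_a-v_b\rangle+\tfrac12\|v_a-v_b\|^2-A\big(\|v_a\|^2+\|v_b\|^2\big).$$
A trapped node is *active* while $\|v_a\|<r$. Keeping $h_{ab}\ge0$ ensures that a node which has moved far has spare gain on its links. The last phase spreads this gain to the remaining links.

---

**Algorithm 1: Hiding a target graph of degree at most $D+1$**

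1. Set $v=0$.
2. **While** the subgraph of $H$ induced by the active nodes has a cycle:
   - (a) Take a shortest such cycle $C$. For each $a\in C$, choose a neighbor $o(a)\notin C$ and the corresponding vector $\nu_a$ from Lemma 6.
   - (b) Find $w$, supported on $C$, with $\max_a\|w_a\|=r/2$ and $\nabla h_e(v)\cdot w\ge0$ for every link $e$.
   - (c) For each $a\in C$, add $w_a+\frac1{16}\|w_a\|^2\nu_a$ to $v_a$.
3. Root each tree of active nodes at a node that has a non-active neighbor. Take that neighbor as the parent of the root. Let $\pi(a)$ denote the parent of an active node $a$.
4. For trapped $a$, put $X_a=\beta\max(0,r^2-\|v_a\|^2)$. Put $y_a=X_au_{a\pi(a)}$ if $a$ is active, and $y_a=0$ otherwise.
5. **Return** $\delta_a=v_a+y_a$ for trapped nodes, and (5) for loose nodes.

---

*Proof of Theorem 5.* **The loop.** We show that it maintains $\|v_a\|\le2r$ and $h_e(v)\ge0$. Loose nodes keep $v_a=0$ throughout.

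The cycle $C$ is induced. Therefore the neighbors $o(a)$ exist, and exactly $|C|+(D-1)|C|=D|C|$ links meet $C$. The vector $w$ also has $D|C|$ free coordinates. Some nonzero $w$ thus makes all but one of the corresponding derivatives vanish, and its sign makes the last one nonnegative. So step 2(b) is possible.

Let $\hat w$ be the increment in step 2(c). Then $0.9\|w_a\|\le\|\hat w_a\|\le1.1\|w_a\|$, so the bound $\|v_a\|\le2r$ is preserved. Since $h_{ab}$ is quadratic, it increases by exactly
$$\nabla h_{ab}(v)\cdot w+\nabla h_{ab}(v)\cdot(\hat w-w)+\tfrac12\|\hat w_a-\hat w_b\|^2-A\big(\|\hat w_a\|^2+\|\hat w_b\|^2\big).$$
The first term is nonnegative, and $A\|\hat w_a\|^2\le\alpha\|w_a\|^2/32$. The gradient of $h_{ab}$ in $v_a$ differs from $2u_{ab}$ by at most $4r+4Ar\le\alpha$. For an endpoint $a\in C$, there are two cases.

- If $b\ne o(a)$, then $a$ contributes at least $\alpha\|w_a\|^2/16$ to the second term, by Lemma 6.
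- If $b=o(a)$, it contributes at least $-\frac3{16}\|w_a\|^2$. But then $\hat w_b=0$, so the third term is at least $0.4\|w_a\|^2$.

In either case, $h_{ab}$ increases by at least $\alpha(\|w_a\|^2+\|w_b\|^2)/32$. Thus no reduced gain decreases, and their sum increases by at least $\alpha r^2/128$. Each reduced gain is at most $9r$, so the loop ends after $O(|H|/\alpha^2)$ iterations.

The active nodes now induce a forest. Step 3 is possible because every tree has a node with at most one active neighbor.

**Links between trapped nodes.** If one endpoint is the parent of the other, call the parent $a$ and the other endpoint $b$. Otherwise some endpoint is not active, and we call it $b$. In both cases $b$ is not the parent of $a$, and $\langle u_{ba},y_b\rangle=X_b$. Lemma 6 gives
$$2\langle u_{ab},y_a-y_b\rangle\ge2(X_b-X_a)+4\alpha^2X_a.$$

Put $W=v_a-v_b$ and $Q=\|v_a\|^2+\|v_b\|^2$. We have
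$$\|W+y_a-y_b\|^2\ge\tfrac34\|W\|^2-3\|y_a-y_b\|^2,\qquad3\|y_a-y_b\|^2\le12\beta^2r^4\le\alpha^2\beta r^2.$$
Together with $h_{ab}(v)\ge0$, these inequalities yield
$$g_{ab}(\delta)\ge AQ+\tfrac14\|W\|^2-2|X_a-X_b|+4\alpha^2X_a-\alpha^2\beta r^2.$$
By the definition of $X_a$,
$$2|X_a-X_b|\le2\beta\|W\|\big(\|v_a\|+\|v_b\|\big)\le\tfrac14\|W\|^2+8\beta^2Q=\tfrac14\|W\|^2+\tfrac12AQ.$$
Finally, $X_a\ge\beta(r^2-\|v_a\|^2)$ and $A/2\ge4\alpha^2\beta$. Hence
$$g_{ab}(\delta)\ge3\alpha^2\beta r^2=\frac{3\alpha^{9/2}}{100\sqrt{40}}\ge3\mu,$$
where the last step uses $\alpha=4.25\,\mu^{2/9}$.

**Links with a loose endpoint.** If both endpoints are loose, (6) gives $g_{ab}\ge3\epsilon^2/(4K^2)$.

Suppose $a$ is trapped and $b$ is loose. Then $\|\delta_a\|\le2r+\beta r^2\le\alpha$. Since $v_b=0$ and $h_{ab}(v)\ge0$, we have $2\langle u_{ab},\delta_a\rangle\ge-2r^2-2\beta r^2\ge-\alpha\epsilon$. Therefore
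$$g_{ab}(\delta)\ge(\epsilon/K-\alpha)^2-3\alpha\epsilon\ge\frac{\epsilon^2}{2K^2}.$$
Both bounds exceed $3\alpha^2\beta r^2$. All perturbations have norm at most $\epsilon$, so Lemma 5 shows that $\delta$ is an attack.

**Running time.** A node is trapped exactly when its vectors $u_{ab}$ are the vertices of a simplex whose interior contains the closed ball of radius $\alpha$ about the origin. Otherwise, a normal to a facet or to the affine hull provides $n_a$. This test has constant size for fixed $D$. Each iteration of the loop finds one shortest cycle and solves one linear system. □

Theorems 1–5, monotonicity in $\Delta$, and the volume bound in Section 4 give the answer to Problem 1.

**Corollary 1.** *Fix $D\ge2$ and $\Delta\ge2$. Then $B_{D,\Delta}(\mu)\to0$ as $\mu\to0$ if and only if $\Delta\le D+1$. More precisely:*

| Target degree | Worst-case budget $B_{D,\Delta}(\mu)$ |
|---|---|
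| $\Delta\le D$ | $\Theta(\mu^{1/2})$ |
| $\Delta=D+1$ | $\Omega(\mu^{1/3})$ and $O(\mu^{2/9})$ |
| $\Delta\ge D+2$ | $\Theta(1)$ |

## 7 CONCLUSION

For a Euclidean threshold predictor with all nodes movable, barely detected links can always be hidden with a vanishing budget exactly when the target degree is at most $D+1$. The square-root cost of a perpendicular move is the correct general answer only up to degree $D$.

Two questions remain. We have not determined the exponent at degree $D+1$, which our bounds place between $2/9$ and $1/3$. Also, our lower-bound instances allow non-target pairs to be arbitrarily close. The threshold may be higher for contact graphs of packings, such as the penny graphs used in [8].
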